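\documentclass{svjour3}
\usepackage{amsmath,amssymb}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Extragradient and cutting algorithms for the resolvent of a pseudomonotone equilibrium problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Resolvents of pseudomonotone equilibrium problems}
\institute{}
\maketitle

\begin{abstract}
Regularization destroys pseudomonotonicity, and for this reason algorithms for equilibrium and split equilibrium problems avoid the resolvent of a pseudomonotone bifunction. We show that this resolvent exists and can be computed efficiently for every value of its parameter. More generally, we consider the bifunction $f(x,y)+\psi(y)-\psi(x)$, where $f$ is pseudomonotone and has an equilibrium, and $\psi$ is strongly convex. In any Hilbert space the corresponding problem is solvable, with no weak continuity assumption. Under the usual Lipschitz-type condition, it is solved by the extragradient method run on slowly growing sublevel sets of $\psi$. Under a two-sided condition, which covers all Lipschitz variational inequalities, residual $\varepsilon$ is reached with $O(\kappa^3\log^2(\kappa/\varepsilon))$ strongly convex programs, where $\kappa$ is the condition number. In $\mathbb R^n$, with Lipschitz data and merely convex $\psi$, the cost is polynomial in $n$ and $\log(1/\varepsilon)$. It becomes exponential if $f$ is pseudomonotone only with respect to its solution set.
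\subclass{47H05 \and 47J25 \and 65K15 \and 90C33 \and 90C60}
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem EP$(C,f)$ asks for $x\in C$ with $f(x,y)\ge0$ for all $y\in C$, and $\Sol(C,f)$ denotes its solution set. Given a convex function $\psi:C\to\mathbb R$, we study the regularized problem
\begin{equation}\label{REP}
\text{Find } x\in C \text{ such that }\ \Phi(x,y):=f(x,y)+\psi(y)-\psi(x)\ge0,\quad\forall y\in C.
\end{equation}
The bifunction $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$. No monotonicity of any kind is assumed of $\Phi$.

If $f(x,y)=\langle F(x),y-x\rangle$, then \eqref{REP} is a mixed variational inequality. If $\psi=\|\cdot-u\|^2/(2r)$, its solution set is the value at $u$ of the resolvent
\begin{equation}\label{res}
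T^f_r(u)=\Big\{x\in C:\ f(x,y)+\frac1r\langle y-x,x-u\rangle\ge0,\ \forall y\in C\Big\},
\end{equation}
on which the proximal point method and Tikhonov regularization are built.

For monotone $f$ the problem in \eqref{res} is strongly monotone, and $T^f_r$ is an everywhere defined firmly nonexpansive mapping \cite{BO,CH}. For pseudomonotone $f$, Tam, Yao and Yen \cite{TYY} showed that the regularized problem need not be pseudomonotone. The usual response is to give up the resolvent in favour of the extragradient step \cite{Kor,QMH,Anh}
\begin{equation}\label{EG}
\begin{cases}
y^k=\arg\min\{\lambda f(x^k,y)+\frac12\|y-x^k\|^2:\ y\in C\},\\
z^k=\arg\min\{\lambda f(y^k,y)+\frac12\|y-x^k\|^2:\ y\in C\}.
\end{cases}
\end{equation}
Both tools appear side by side in the work of Dinh, Son and Anh \cite{DSA}, who look for a point of
\begin{equation}\label{Omega}
\Omega=\{x\in\Sol(C,f)\cap\Fix(S):\ Ax\in\Sol(Q,g)\cap\Fix(T)\}.
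\end{equation}
Here $Q$ is a closed convex subset of a second Hilbert space, $A$ is a bounded linear operator into that space, and $S:C\to C$, $T:Q\to Q$ are nonexpansive. They apply \eqref{EG} to $f$, which may be pseudomonotone, and the resolvent to $g$, which has to be monotone. This raises the question whether the resolvent of a pseudomonotone bifunction is really out of reach.

Earlier work gives the following. If $F$ is $L$-Lipschitz and $rL<1$, then \eqref{res} is again strongly monotone, and proximal methods with a restriction of this kind are studied in \cite{ElF,IS}. For unrestricted $r$, a question of Facchinei and Pang \cite{FP} led to convergence theorems for regularized solutions \cite{Hao,TYY,HM}. In this line of work the solutions are either obtained from finite dimensionality or continuity in the weak topology, or assumed to exist; see also \cite{KM}. Dinh, Hung and Muu \cite{DHM} bypass the regularized problems by a bilevel formulation. Polynomial algorithms are known for monotone variational inequalities \cite{Lut} and, more recently, under the Minty condition \cite{AFSZ}. Problem \eqref{REP} may violate that condition, and its only solution may repel the extragradient iteration (Example~\ref{ex}). For general pseudomonotone $f$ and large $r$, we know of no earlier method for \eqref{res} other than those designed for arbitrary fixed point problems.

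We prove that \eqref{REP} is nevertheless tractable. The reason is that pseudomonotonicity, which is lost on adding $\psi$, survives restriction to a sublevel set of $\psi$. Trading a penalty for a constraint and searching over the level is a classical device in optimization, for example in fractional programming \cite{CM} and in level-set methods \cite{ABDFR}. There it relies on an optimal value function. An equilibrium problem has none, and its role is taken here by estimate \eqref{holder} and Lemma~\ref{local}.

Section 2 collects the assumptions and some known facts. Section 3 shows that all regularized solutions lie on one H\"older arc, deduces their existence, and removes the monotonicity of $g$ from the resolvent approach to \eqref{Omega}. Section 4 solves \eqref{REP} by an extragradient algorithm, under weaker assumptions on $f$ than those of \cite{DSA}. Section 5 gives a dimension-free bound that is polylogarithmic in the accuracy. Section 6 gives a polynomial algorithm in $\mathbb R^n$ and shows that pseudomonotonicity with respect to the solution set does not suffice for it.

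\section{Preliminaries}

We use the following conditions on $f$.

\medskip\noindent{\bf Assumptions $B$}
\begin{itemize}
\item[$(B_1)$] $f(x,x)=0$ for all $x\in C$;
\item[$(B_2)$] $f$ is pseudomonotone on $C$;
\item[$(B_3)$] $f(\cdot,y)$ is upper semicontinuous in the norm topology for each $y\in C$;
\item[$(B_4)$] $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$;
\item[$(B_5)$] there are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2;$$
\item[$(B_6)$] there is $L>0$ such that, for all $x,y,z\in C$,
$$|f(x,y)+f(y,z)-f(x,z)|\le L\|x-y\|\,\|y-z\|.$$
\end{itemize}
The assumptions on $f$ in \cite{DSA}, which include joint weak continuity, imply $(B_1)$--$(B_5)$. Condition $(B_5)$ is due to Mastroeni \cite{Mas}, and $(B_6)$ is a three-point form of Antipin's condition \cite{Ant}. The latter implies $(B_5)$ with $c_1=c_2=L/2$, and it holds for $f(x,y)=\langle F(x),y-x\rangle$ whenever $F$ is $L$-Lipschitz. Both conditions pass from $f$ to $\Phi$ with the same constants.

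From now on $\psi:C\to\mathbb R$ is lower semicontinuous and $\mu$-strongly convex, meaning that $\psi-\frac\mu2\|\cdot\|^2$ is convex, with $\mu>0$. Merely convex terms will be denoted by $\varphi$. Let $x^0$ be the minimizer of $\psi$ on $C$. We normalize $\psi(x^0)=0$, so that $\psi(x)\ge\frac\mu2\|x-x^0\|^2$, and put
$$C_\ell=\{x\in C:\psi(x)\le\ell\},\qquad \Phi_t(x,y)=f(x,y)+t\,[\psi(y)-\psi(x)].$$
For $0\le\ell<\infty$ the set $C_\ell$ is nonempty, bounded, closed and convex. We write $C_\infty=C$.

\begin{lemma}[\cite{BS}]\label{KKM}
Let $f$ satisfy $(B_1)$--$(B_4)$, and let $K\subset C$ be nonempty, closed and convex. Then
$$\Sol(K,f)=\{x\in K: f(y,x)\le0,\ \forall y\in K\}.$$
This set is closed and convex, and it is nonempty if $K$ is bounded.
\end{lemma}

The next lemma is the Lagrange multiplier rule, with $x^0$ as a Slater point.

\begin{lemma}[\cite{Lue}, Section 8.3]\label{mult}
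Let $0<\ell<\infty$, and let $x$ minimize a convex function $h:C\to\mathbb R$ over $C_\ell$. Then there is $t\ge0$ such that $t(\psi(x)-\ell)=0$ and $x$ minimizes $h+t\psi$ over $C$.
\end{lemma}

Fix $\lambda>0$. For $h\in\{f,\Phi\}$, $\ell\in[0,\infty]$ and $x\in C$, define the extragradient step on $C_\ell$ by
$$\begin{cases}
y^h_\ell(x)=\arg\min\{\lambda h(x,w)+\frac12\|w-x\|^2:\ w\in C_\ell\},\\
z^h_\ell(x)=\arg\min\{\lambda h(y^h_\ell(x),w)+\frac12\|w-x\|^2:\ w\in C_\ell\}.
\end{cases}$$
Each of these minimizations counts as one \emph{program}. For the resolvent of a variational inequality, a program is a projection onto the intersection of $C$ with a ball. We measure accuracy by the usual residual
$$R(x)=\|x-y^\Phi_\infty(x)\|,$$
which vanishes exactly at the solutions of \eqref{REP}. By convexity, an inactive constraint can be dropped:
\begin{equation}\label{inactive}
\psi(y^\Phi_\ell(x))<\ell\quad\Longrightarrow\quad y^\Phi_\ell(x)=y^\Phi_\infty(x).
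\end{equation}

Put $\nu=0$ if $h=f$ and $\nu=\mu$ if $h=\Phi$. If $v$ minimizes $\lambda h(a,\cdot)+\frac12\|\cdot-x\|^2$ over $C_\ell$, then strong convexity gives
\begin{equation}\label{opt}
\lambda[h(a,w)-h(a,v)]\ge\langle x-v,w-v\rangle+\frac{\lambda\nu}2\|w-v\|^2,\quad\forall w\in C_\ell.
\end{equation}
The standard extragradient estimate follows from this and needs no monotonicity.

\begin{lemma}[cf.\ \cite{QMH,Anh}]\label{step}
Let $f$ satisfy $(B_1)$, $(B_4)$, $(B_5)$, and let $\lambda\max\{c_1,c_2\}\le\frac14$. Then $y=y^h_\ell(x)$ and $z=z^h_\ell(x)$ satisfy, for all $w\in C_\ell$,
$$(1+\lambda\nu)\|z-w\|^2+\tfrac12\|x-y\|^2+\tfrac12\|y-z\|^2\le\|x-w\|^2+2\lambda h(y,w).$$
\end{lemma}
\begin{proof}
By $(B_5)$ and \eqref{opt} for $y$,
$$\lambda h(y,z)\ge\langle x-y,z-y\rangle-\tfrac14\|x-y\|^2-\tfrac14\|y-z\|^2.$$
Add \eqref{opt} for $z$, multiply by $2$, and use the identity
$$2\langle x-z,w-z\rangle+2\langle x-y,z-y\rangle=\|z-w\|^2-\|x-w\|^2+\|x-y\|^2+\|y-z\|^2 .$$
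\qed
\end{proof}

\section{Existence theorem}

When $\Sol(C,f)\neq\emptyset$, we denote by $\bar x$ the minimizer of $\psi$ on this set, and put $\bar\ell=\psi(\bar x)$.

\begin{theorem}\label{exist}
Let $f$ satisfy $(B_1)$--$(B_4)$, and let $\Sol(C,f)\ne\emptyset$.
\begin{itemize}
\item[(a)] For each $\ell\in[0,\bar\ell]$, the problem EP$(C_\ell,f)$ has exactly one solution $p(\ell)$. Moreover, $\psi(p(\ell))=\ell$ and
\begin{equation}\label{holder}
\frac\mu2\|p(\ell)-p(\ell')\|^2\le|\ell-\ell'|.
\end{equation}
\item[(b)] For each $t>0$, the set $\Sol(C,\Phi_t)$ is a nonempty norm-compact subset of the arc $\Gamma=p([0,\bar\ell])$.
\item[(c)] $\sup\{\|x-\bar x\|:x\in\Sol(C,\Phi_t)\}\to0$ as $t\downarrow0$.
\end{itemize}
\end{theorem}

\begin{proof}
If $t>0$ and $x\in\Sol(C,\Phi_t)$, then the $t\mu$-strongly convex function $\Phi_t(x,\cdot)$ attains its minimum value $0$ at $x$. Hence, for $x'\in C$,
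\begin{equation}\label{key}
f(x,x')\le0\quad\Longrightarrow\quad\frac\mu2\|x-x'\|^2\le\psi(x')-\psi(x).
\end{equation}

(a) Solutions exist by Lemma~\ref{KKM}. Let $0<\ell\le\bar\ell$ and $x\in\Sol(C_\ell,f)$. Lemma~\ref{mult}, applied to $f(x,\cdot)$, gives $t\ge0$ with $x\in\Sol(C,\Phi_t)$ and $t(\psi(x)-\ell)=0$. If $t=0$, then $x\in\Sol(C,f)$ and $\psi(x)\le\ell\le\bar\ell$, which forces $x=\bar x$ and $\ell=\bar\ell$. If $t>0$ and $\ell=\bar\ell$, then \eqref{key} with $x'=\bar x$ again gives $x=\bar x$. Thus $p(\bar\ell)=\bar x$.

Now let $\ell<\bar\ell$, so that $t>0$ and $\psi(x)=\ell$. Take $\ell'\in[\ell,\bar\ell]$ and $x'\in\Sol(C_{\ell'},f)$. Since $x\in C_{\ell'}$, we have $f(x,x')\le0$, and \eqref{key} gives $\frac\mu2\|x-x'\|^2\le\ell'-\ell$. This proves uniqueness (take $\ell'=\ell$) and \eqref{holder}. For $\ell=0$ we have $C_0=\{x^0\}$, and \eqref{holder} follows from $\psi\ge\frac\mu2\|\cdot-x^0\|^2$.

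(b) Replacing $\psi$ by $t\psi$ does not change $\Gamma$, so it suffices to treat $\Phi$. A solution $x$ of \eqref{REP} solves EP$(C_{\psi(x)},f)$, and $\psi(x)\le\bar\ell$ by \eqref{key} with $x'=\bar x$. Hence $x\in\Gamma$. The arc $\Gamma$ is compact, and $\Sol(C,\Phi)$ is closed by $(B_3)$ and the lower semicontinuity of $\psi$.

It remains to find a solution. Call $\ell\in[0,\bar\ell]$ \emph{low} if, for some $\theta\in[0,1]$,
\begin{equation}\label{low}
\theta f(p(\ell),y)+\psi(y)-\psi(p(\ell))\ge0,\quad\forall y\in C,
\end{equation}
and \emph{high} if, for some $t\in[0,1]$,
\begin{equation}\label{high}
f(p(\ell),y)+t\,[\psi(y)-\psi(p(\ell))]\ge0,\quad\forall y\in C.
\end{equation}
The level $0$ is low (with $\theta=0$), and $\bar\ell$ is high (with $t=0$). Every other level is low or high, according to whether the multiplier found in (a) is at least $1$ or at most $1$. Both sets of levels are closed, by $(B_3)$, the norm continuity of $p$, the identity $\psi(p(\ell))=\ell$ and the compactness of $[0,1]$. Since $[0,\bar\ell]$ is connected, some level $\ell$ is both low and high. The vector $(1,1)$ is a nonnegative combination of $(\theta,1)$ and $(1,t)$, and the same combination of \eqref{low} and \eqref{high} shows that $p(\ell)$ solves \eqref{REP}.

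(c) Let $t_j\downarrow0$, $p(\ell_j)\in\Sol(C,\Phi_{t_j})$ and $\ell_j\to\ell$. By $(B_3)$ we get $p(\ell)\in\Sol(C,f)$, so $\ell=\bar\ell$. The claim follows by compactness. \qed
\end{proof}

For later use, we put $p(\ell)=\bar x$ for $\ell>\bar\ell$ and call these levels high as well; they satisfy \eqref{high} with $t=0$. Then every level $\ell\ge0$ is low or high, \eqref{holder} holds for all $\ell,\ell'\ge0$, and
\begin{equation}\label{minty}
\psi(p(\ell))=\min\{\ell,\bar\ell\},\qquad f(y,p(\ell))\le0,\quad\forall y\in C_\ell.
\end{equation}
If $\ell$ is low, then \eqref{low} and strong convexity give
\begin{equation}\label{growth}
\max\{f(p(\ell),y),0\}\ge\ell-\psi(y)+\frac\mu2\|y-p(\ell)\|^2,\quad\forall y\in C.
\end{equation}

Taking $\psi=(\|\cdot-u\|^2-\dist(u,C)^2)/(2r)$ in Theorem~\ref{exist} and in \eqref{key}, we obtain a pseudomonotone counterpart of the resolvent lemmas of \cite{BO,CH}.

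\begin{corollary}\label{resolvent}
Let $f$ satisfy $(B_1)$--$(B_4)$, and let $\Sol(C,f)\neq\emptyset$. For all $r>0$ and $u\in\mathcal H$, the set $T^f_r(u)$ is nonempty and norm-compact, and
$$\|x-x^*\|^2\le\|u-x^*\|^2-\|u-x\|^2,\quad\forall x\in T^f_r(u),\ \forall x^*\in\Sol(C,f).$$
In particular, if $F:\mathcal H\to\mathcal H$ is continuous and pseudomonotone and has a zero, then $I+rF$ is surjective for every $r>0$.
\end{corollary}

The hypothesis $\Sol(C,f)\ne\emptyset$ cannot be dropped, as $F(x)=-1-|x|$ on $\mathbb R$ with $r=1$, $u=0$ shows.

Split problems in which both bifunctions are pseudomonotone and of Lipschitz type were solved in \cite{KD} by extragradient steps. By Corollary~\ref{resolvent}, resolvents can be used on both sides, and then neither a Lipschitz-type condition nor weak continuity is needed. The proof is the shrinking projection argument of \cite{TTK,DSA}.

\begin{corollary}
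Let $f$ and $g$ satisfy $(B_1)$--$(B_4)$ on $C$ and $Q$, respectively, and let the set $\Omega$ in \eqref{Omega} be nonempty. Let $\inf_kr_k>0$, $\gamma>0$, $\gamma\|A\|^2<1$ and $x^1\in E_1=C$. Then the process
$$\begin{cases}
z^k\in T^f_{r_k}(x^k),\quad t^k=\frac12(z^k+Sz^k),\quad u^k\in T^g_{r_k}(At^k),\\
s^k=P_C(t^k+\gamma A^*(Tu^k-At^k)),\\
E_{k+1}=\{v\in E_k:\|s^k-v\|\le\|x^k-v\|\},\quad x^{k+1}=P_{E_{k+1}}(x^1),
\end{cases}$$
where $P$ denotes the metric projection, is well defined, and $x^k\to P_\Omega(x^1)$ in norm.
\end{corollary}
\begin{proof}
Let $x^*\in\Omega$. Corollary~\ref{resolvent} for $g$ and the nonexpansiveness of $T$ give
$$2\langle At^k-Ax^*,Tu^k-At^k\rangle\le-\|u^k-At^k\|^2-\|Tu^k-At^k\|^2.$$
Together with Corollary~\ref{resolvent} for $f$ and the nonexpansiveness of $S$ and $P_C$, this yields
\begin{align*}
\|s^k-x^*\|^2\le{}&\|x^k-x^*\|^2-\|x^k-z^k\|^2-\tfrac14\|Sz^k-z^k\|^2\\
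&-\gamma\|u^k-At^k\|^2-\gamma(1-\gamma\|A\|^2)\|Tu^k-At^k\|^2 .
\end{align*}
So the closed convex sets $E_k$ contain $\Omega$, and $\|x^k-x^1\|\le\dist(x^1,\Omega)$. For $j>k$ we have $\|x^j-x^k\|^2\le\|x^j-x^1\|^2-\|x^k-x^1\|^2$, so $x^k$ converges in norm to some $q$. Since $\|s^k-x^k\|\le2\|x^{k+1}-x^k\|\to0$, the four subtracted terms above tend to $0$. Hence $z^k,Sz^k,t^k\to q$ and $u^k,Tu^k\to Aq$, so that $q\in\Fix(S)$ and $Aq\in\Fix(T)$. Passing to the limit in \eqref{res} by $(B_3)$ gives $q\in\Sol(C,f)$ and $Aq\in\Sol(Q,g)$. Thus $q\in\Omega$, and $\|q-x^1\|\le\dist(x^1,\Omega)$. \qed
\end{proof}

The following example shows that $(B_3)$ cannot be weakened to the hemicontinuity that suffices in the monotone case, and that the ordinary extragradient method does not solve \eqref{REP}. It uses a rescaled rotation, in the spirit of \cite{TYY}.

\begin{example}\label{ex}
Let $C=\mathbb R^2$, $Jx=(-x_2,x_1)$, $e=(1,0)$, $u=2e$ and $r=1$. For any positive function $a$, the operator $F(x)=a(x)Jx$ is pseudomonotone and vanishes at $0$. The equation $x+\theta Jx=u$ has the unique solution
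$$x(\theta)=\frac{(2,-2\theta)}{1+\theta^2},$$
which lies on the circle $\|x-e\|=1$. So $T^f_1(u)=\{x(\theta):\theta>0,\ a(x(\theta))=\theta\}$.

(i) Let $a(x)=2$ for $x_1\ge1$, and
$$a(x)=\min\Big\{2,\ 1+\frac{|\,\|x-e\|^2-1|}{(1-x_1)^3}\Big\}\quad\text{for }x_1<1.$$
This function is continuous except at $(1,\pm1)$, and on each line through one of these points it equals $2$ near that point. Thus $F$ is continuous along every line. But $a(x(\theta))=2$ for $\theta\le1$ and $a(x(\theta))=1$ for $\theta>1$, so $T^f_1(u)=\emptyset$.

(ii) Let $a(x)=\min\{2,\max\{\frac12,3\|x-e\|^2-2\}\}$. Then $F$ is Lipschitz and $a=1$ on the circle, so the only solution is $x^*=(1,-1)$. The matrix
$$DF(x^*)=\begin{pmatrix}0&-7\\1&-6\end{pmatrix}$$
has the eigenvalues $\zeta=-3\pm\sqrt2<-1$. Hence $\langle F(x)+x-u,x-x^*\rangle<0$ for $x\neq x^*$ near $x^*$ along an eigenvector, and the regularized problem violates the Minty condition. The derivative of $z^\Phi_\infty$ at $x^*$ has the eigenvalues
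$$\frac1{1+\lambda}\Big(1-\lambda\zeta\,\frac{1-\lambda\zeta}{1+\lambda}\Big)>1 .$$
So $x^*$ repels the extragradient iteration for every $\lambda>0$.
\end{example}

\section{Strong convergence theorem}

The failure in Example~\ref{ex}(ii) is repaired by confining the iteration to a sublevel set of $\psi$, enlarging this set slowly, and stopping as soon as it no longer binds. The algorithm does not need to know $\bar\ell$.

\begin{theorem}\label{strong}
Let $f$ satisfy $(B_1)$--$(B_5)$, let $\Sol(C,f)\ne\emptyset$, and let $0<\lambda\le1/(4\max\{c_1,c_2\})$. Given $\varepsilon>0$, put
$$\delta=\frac{\mu\varepsilon^2}{72},\qquad m=\Big\lceil\frac3{\lambda\mu}\Big\rceil,\qquad\ell_k=\delta\Big\lceil\frac km\Big\rceil.$$
Starting from $x^1=x^0$, iterate
\begin{equation}\label{alg1}
\begin{cases}
y^k=\arg\min\{\lambda\Phi(x^k,y)+\frac12\|y-x^k\|^2:\ y\in C_{\ell_k}\},\\
\text{if }\psi(y^k)<\ell_k,\text{ stop and return }x_\varepsilon=x^k,\\
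x^{k+1}=\arg\min\{\lambda\Phi(y^k,y)+\frac12\|y-x^k\|^2:\ y\in C_{\ell_k}\}.
\end{cases}
\end{equation}
Then the process stops after at most $m\,(2+72\bar\ell/(\mu\varepsilon^2))$ iterations, and $R(x_\varepsilon)\le\varepsilon$. Moreover,
$$\dist(x_\varepsilon,\Sol(C,\Phi))\to0\quad\text{as }\varepsilon\downarrow0.$$
In particular, if \eqref{REP} has only one solution, then $x_\varepsilon$ converges strongly to it.
\end{theorem}

\begin{proof}
\emph{Step 1: the iterates follow the arc.} Put $p^k=p(\ell_k)$ and $\rho=\sqrt{2\delta/\mu}=\varepsilon/6$. If iteration $k$ does not stop, then $\psi(y^k)=\ell_k$, and \eqref{minty} gives $\Phi(y^k,p^k)\le-\max\{\ell_k-\bar\ell,0\}$. By Lemma~\ref{step},
\begin{multline}\label{track}
(1+\lambda\mu)\|x^{k+1}-p^k\|^2+\tfrac12\|x^k-y^k\|^2+\tfrac12\|y^k-x^{k+1}\|^2\\
\le\|x^k-p^k\|^2-2\lambda\max\{\ell_k-\bar\ell,0\}.
\end{multline}
Call the $m$ indices with $\ell_k=j\delta$ the $j$-th block. We claim that the first index $k$ of this block, if it is reached, satisfies
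\begin{equation}\label{block}
\|x^k-p((j-1)\delta)\|\le\rho.
\end{equation}
This is clear for $j=1$. If it holds for $j$, then $\|x^k-p(j\delta)\|\le2\rho$ by \eqref{holder}. By \eqref{track}, the distance to $p(j\delta)$ does not increase during the block. It is at least halved by the whole block, since $(1+\lambda\mu)^m\ge4$. This proves \eqref{block} for $j+1$. It also shows that $\|x^k-p^k\|\le2\rho$ for every index $k$ that is reached.

\emph{Step 2: termination.} Let $j=\lceil\bar\ell/\delta\rceil+1$. At the start of block $j$ we have $\|x^k-\bar x\|^2\le2\delta/\mu$ by \eqref{block}. By \eqref{track}, each iteration of this block that does not stop lowers $\|x^k-\bar x\|^2$ by at least $2\lambda\delta$. Since $m>1/(\lambda\mu)$, the process stops no later than in block $j$.

\emph{Step 3: the residual.} Let $k$ be the last index. By \eqref{inactive}, $R:=R(x^k)=\|x^k-y^k\|$. We distinguish two cases, noting that $\ell_0=0$.

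Suppose that $\ell:=\psi(y^k)\ge\ell_{k-1}$. Then $\ell_{k-1}<\ell_k$, so $k$ opens a block, and $\|x^k-p(\ell)\|\le2\rho$ by \eqref{block} and \eqref{holder}. Also $y^k=y^\Phi_\ell(x^k)$, and $\Phi(y^k,p(\ell))\le0$ by \eqref{minty}. Lemma~\ref{step} at level $\ell$ gives $R^2\le8\rho^2<\varepsilon^2$.

Suppose that $\psi(y^k)<\ell_{k-1}$. Then $k\ge2$, and $y^k$ is feasible for the program that defined $x^k$. By $(B_5)$ and \eqref{opt} for that program,
\begin{align*}
\lambda\Phi(x^k,y^k)&\ge\lambda[\Phi(y^{k-1},y^k)-\Phi(y^{k-1},x^k)]-\tfrac14\|y^{k-1}-x^k\|^2-\tfrac14R^2\\
&\ge-\|x^{k-1}-x^k\|\,R-\tfrac14\|y^{k-1}-x^k\|^2-\tfrac14R^2 .
\end{align*}
On the other hand, \eqref{opt} for $y^k$ with $w=x^k$ gives $\lambda\Phi(x^k,y^k)\le-R^2$. From \eqref{track} at index $k-1$ we have $\|x^{k-1}-x^k\|\le4\rho$ and $\|y^{k-1}-x^k\|^2\le8\rho^2$. Therefore $\frac34R^2\le4\rho R+2\rho^2$, which implies $R\le6\rho=\varepsilon$.

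\emph{Step 4: strong convergence.} By Step 1, $x_\varepsilon$ lies within $\varepsilon/3$ of the compact set $\Gamma$. So it suffices to show that every strong cluster point $q$ of $x_\varepsilon$, as $\varepsilon\downarrow0$, solves \eqref{REP}. Put $y_\varepsilon=y^\Phi_\infty(x_\varepsilon)$. By \eqref{opt} and $(B_5)$,
$$\Phi(y_\varepsilon,w)\ge-\frac\varepsilon\lambda\|w-y_\varepsilon\|-c_1\varepsilon^2-c_2\|w-y_\varepsilon\|^2,\quad\forall w\in C.$$
Since $\Phi(\cdot,w)$ is upper semicontinuous, $\Phi(q,w)\ge-c_2\|w-q\|^2$ for all $w\in C$. Apply this to $q+\tau(w-q)$, use the convexity of $\Phi(q,\cdot)$, divide by $\tau$, and let $\tau\downarrow0$. We obtain $\Phi(q,w)\ge0$. \qed
\end{proof}

For the resolvent we have $\mu=1/r$ and $\bar\ell\le\dist(u,\Sol(C,f))^2/(2r)$, and the sets $C_{\ell_k}$ are the intersections of $C$ with growing balls centred at $u$.

\begin{corollary}
Under the assumptions of Theorem~\ref{strong}, for all $r>0$ and $u\in\mathcal H$, the process \eqref{alg1} solves the problem in \eqref{res} with residual at most $\varepsilon$ in at most
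$$\Big\lceil\frac{3r}\lambda\Big\rceil\Big(2+\frac{36\dist(u,\Sol(C,f))^2}{\varepsilon^2}\Big)$$
iterations.
\end{corollary}

\section{Logarithmic complexity theorem}

For a monotone Lipschitz operator, the cost of evaluating the resolvent is polynomial in the condition number and in $\log(1/\varepsilon)$. We now show that the same holds for a pseudomonotone one, on any closed convex set in any Hilbert space.

\begin{theorem}\label{fast}
Let $f$ satisfy $(B_1)$--$(B_4)$ and $(B_6)$ with $L\ge\mu$, and let $\Sol(C,f)\neq\emptyset$. Put $\kappa=L/\mu$ and $\lambda=1/(2L)$. For every $\varepsilon>0$, the algorithm described below returns a point $x$ with $R(x)\le\varepsilon$ after
$$O\Big(\kappa^3\log^2\Big(2\kappa+\frac{\bar\ell}{\mu\varepsilon^2}\Big)\Big)$$
programs, where the implied constant is absolute.
\end{theorem}

The requirement $L\ge\mu$ can always be met by increasing $L$. Put
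$$\eta=\frac{\varepsilon}{35\kappa},\qquad s_\ell=\sqrt{\frac{2\ell}{\mu}},\qquad\Delta(\alpha)=\max\Big\{\frac{\mu\varepsilon^2}{50},\frac{\alpha}{400\kappa^2}\Big\}.$$
Note that $C_\ell$ lies in the ball of radius $s_\ell$ about $x^0$.

The algorithm keeps an \emph{accepted pair} $(x,\alpha)$, initially $(x^0,0)$. To \emph{test} a level $\ell>\alpha$, it sets $v=x$ and performs the following round at most $1+\lceil20\kappa\log(1+5s_\ell/\eta)\rceil$ times:
\begin{equation}\label{round}
\begin{cases}
y=y^\Phi_\ell(v);\\
\text{if }\psi(y)<\ell\text{ and }\|v-y\|\le\varepsilon,\text{ return }v\text{ and end the algorithm};\\
\text{if }\psi(y)=\ell\text{ and }\|v-y\|\le\eta,\text{ set }(x,\alpha)=(v,\ell)\text{ and end the test};\\
\text{otherwise replace }v\text{ by }z^\Phi_\ell(v)\text{ if }\psi(y)=\ell,\text{ and by }z^f_\ell(v)\text{ if }\psi(y)<\ell.
\end{cases}
\end{equation}
If the rounds run out, the level is \emph{rejected} and we set $\beta=\ell$. The algorithm has two phases.

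\smallskip
\emph{Phase I.} Test $\ell=\alpha+\Delta(\alpha)$ repeatedly, until a level is rejected.

\emph{Phase II.} While $\beta-\alpha>\mu\varepsilon^2/200$, test $\ell=(\alpha+\beta)/2$. Then return $x$.
\smallskip

The proof uses two lemmas, both under the assumptions of Theorem~\ref{fast}. The first is the main point. Near $p(\ell)$, it turns the sign information given by pseudomonotonicity into a quantitative estimate.

\begin{lemma}\label{local}
Let $\ell>0$ be low, and put $p=p(\ell)$.
\begin{itemize}
\item[(i)] If $y\in C_\ell$ and $\|y-p\|\le s_\ell/(4\kappa)$, then $f(y,p)\le-\frac\mu8\|y-p\|^2$.
\item[(ii)] If $v\in C$ and $\|v-p\|\le s_\ell/(10\kappa)$, then $\|z^f_\ell(v)-p\|^2\le\big(1-\frac1{10\kappa}\big)\|v-p\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $\rho=\|y-p\|$ and $\gamma=\mu\rho^2/4$, so that $\gamma\le\ell$. Since $f(p,\cdot)\ge0$ on $C_\ell$, \eqref{growth} gives $f(p,y)\ge2\gamma$.

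For $\tau\in[0,1]$ let $w_\tau=p+\tau(x^0-p)$. Then $\psi(w_\tau)\le(1-\tau)\ell$, so $f(p,w_\tau)\ge\tau\ell$ by \eqref{growth}. The function $\tau\mapsto f(p,w_\tau)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous, and it vanishes at $0$. So there is $w=w_\tau$ with $f(p,w)=\gamma$, and necessarily $\tau\le\gamma/\ell$. Consequently,
$$\|w-p\|\le\frac{\gamma s_\ell}{\ell}=\frac{2\gamma}{\mu s_\ell}\le\rho,\qquad L\rho\,\|w-p\|\le\frac{2\kappa\rho}{s_\ell}\,\gamma\le\frac\gamma2 .$$
By $(B_6)$ and $\|w-y\|\le2\rho$,
$$f(w,y)\ge f(p,y)-f(p,w)-L\|p-w\|\,\|w-y\|\ge2\gamma-\gamma-\gamma=0.$$
Pseudomonotonicity gives $f(y,w)\le0$. Using $(B_6)$ in the other direction,
$$f(y,p)\le f(y,w)-f(p,w)+L\rho\,\|p-w\|\le-\frac\gamma2=-\frac\mu8\rho^2 .$$

(ii) Put $y=y^f_\ell(v)$, $b=\|v-y\|$ and $\rho=\|y-p\|$. By Lemma~\ref{step} and \eqref{minty}, $b\le\sqrt2\,\|v-p\|$, so $\rho\le\frac52\|v-p\|\le s_\ell/(4\kappa)$. Lemma~\ref{step} and (i) now give
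$$\|z^f_\ell(v)-p\|^2\le\|v-p\|^2-\Big(\frac{b^2}2+\frac{\rho^2}{8\kappa}\Big).$$
By the Cauchy--Schwarz inequality, the bracket is at least $(b+\rho)^2/(2+8\kappa)$, which is at least $\|v-p\|^2/(10\kappa)$. \qed
\end{proof}

\begin{lemma}\label{resid}
Let $v\in C$, $\ell\in[0,\infty]$ and $y=y^\Phi_\ell(v)$.
\begin{itemize}
\item[(i)] If $q\in C_\ell$, $\gamma\ge0$ and $\Phi(q,y)\ge-\gamma$, then $\|v-y\|\le\frac52\|v-q\|+\sqrt{\lambda\gamma}$.
\item[(ii)] If $\psi(y)=\ell$ and $\|v-y\|\le\eta$, then $\|v-p(\ell)\|\le\varepsilon/5$ and $\ell\le\bar\ell+\mu\varepsilon^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{opt} and $(B_6)$,
$$\langle v-y,q-y\rangle\le\lambda[\Phi(v,q)-\Phi(v,y)]\le\lambda\gamma+\tfrac12\|v-q\|\,\|q-y\|.$$
Hence $\|q-y\|^2\le\frac32\|v-q\|\,\|q-y\|+\lambda\gamma$, so $\|q-y\|\le\frac32\|v-q\|+\sqrt{\lambda\gamma}$. The triangle inequality gives the claim.

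(ii) Put $p=p(\ell)$ and $d=\|y-p\|$. By \eqref{opt}, $(B_6)$ and \eqref{minty},
$$-\eta d+\frac{d^2}{4\kappa}\le\lambda[\Phi(v,p)-\Phi(v,y)]\le\lambda\Phi(y,p)+\frac{\eta d}2\le-\lambda\max\{\ell-\bar\ell,0\}+\frac{\eta d}2 .$$
Thus $d\le6\kappa\eta$, and $\|v-p\|\le7\kappa\eta=\varepsilon/5$. Moreover, $\ell-\bar\ell\le3L\eta d\le18\mu\kappa^2\eta^2\le\mu\varepsilon^2$. \qed
\end{proof}

We can now prove Theorem~\ref{fast}.

\begin{proof}
Every accepted pair, including the initial one, satisfies $x\in C_\alpha$, $\psi(y^\Phi_\alpha(x))=\alpha$ and $\|x-y^\Phi_\alpha(x)\|\le\eta$. By Lemma~\ref{resid}(ii),
\begin{equation}\label{accepted}
\|x-p(\alpha)\|\le\varepsilon/5,\qquad\alpha\le\bar\ell+\mu\varepsilon^2 .
\end{equation}

\emph{Step 1: a low level is never rejected.} In both phases the tested level satisfies $\ell-\alpha\le\Delta(\alpha)$, because $\alpha$ never decreases and $\beta$ never increases. Let $\ell$ be low and put $p=p(\ell)$. By \eqref{accepted} and \eqref{holder}, at the start of the test
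\begin{equation}\label{basin}
\|v-p\|\le\frac\varepsilon5+\max\Big\{\frac\varepsilon5,\frac{s_\ell}{20\kappa}\Big\}\le\max\Big\{\frac{2\varepsilon}5,\frac{s_\ell}{10\kappa}\Big\}.
\end{equation}
By \eqref{growth} we have $\Phi(p,\cdot)\ge0$ on $C_\ell$. So Lemma~\ref{resid}(i) gives, in every round,
\begin{equation}\label{vy}
\|v-y\|\le\tfrac52\|v-p\|.
\end{equation}

Consider a round in which \eqref{basin} holds and $v$ is replaced. If $\psi(y)=\ell$, then $\Phi(y,p)\le0$, and by Lemma~\ref{step} the quantity $\|v-p\|^2$ is multiplied by at most $(1+\frac1{2\kappa})^{-1}\le1-\frac1{10\kappa}$. If $\psi(y)<\ell$, then $\|v-y\|>\varepsilon$, so $\|v-p\|>2\varepsilon/5$ by \eqref{vy}. Then \eqref{basin} forces $\|v-p\|\le s_\ell/(10\kappa)$, and Lemma~\ref{local}(ii) gives the factor $1-\frac1{10\kappa}$ again.

Thus \eqref{basin} persists. Initially $v,p\in C_\ell$, so after $N$ replacements $\|v-p\|\le2s_\ell\exp(-N/(20\kappa))$. If the last permitted round is reached, then \eqref{vy} gives $\|v-y\|\le\eta\le\varepsilon$ in that round, and one of the two exits in \eqref{round} is taken.

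\emph{Step 2: the output is correct.} If the algorithm ends inside a test, then $R(v)\le\varepsilon$ by \eqref{inactive}. Otherwise it ends with $\beta-\alpha\le\mu\varepsilon^2/200$, and $\beta$ is high by Step 1. Put $p=p(\beta)$ and $y=y^\Phi_\infty(x)$. We have $\psi(y)\ge\alpha$, since otherwise $y$ would coincide with $y^\Phi_\alpha(x)$, whose level is $\alpha$. By \eqref{high},
$$\Phi(p,y)\ge(1-t)[\psi(y)-\psi(p)]\ge-(\beta-\alpha).$$
Also $\|x-p\|\le\varepsilon/5+\varepsilon/10$ by \eqref{accepted} and \eqref{holder}. Lemma~\ref{resid}(i) with $\ell=\infty$, together with $\lambda\mu\le\frac12$, gives $R(x)\le\frac34\varepsilon+\frac1{20}\varepsilon<\varepsilon$.

\emph{Step 3: the cost.} Put $\Lambda=\log(2\kappa+\bar\ell/(\mu\varepsilon^2))$. Since
$$\Delta(\alpha)\ge\frac{\alpha+8\kappa^2\mu\varepsilon^2}{800\kappa^2},$$
each acceptance in Phase I multiplies $\alpha+8\kappa^2\mu\varepsilon^2$ by at least $1+1/(800\kappa^2)$. By \eqref{accepted}, Phase I has $O(\kappa^2\Lambda)$ tests, and every tested level is at most $2(\bar\ell+\mu\varepsilon^2)$. Hence Phase II has $O(\Lambda)$ tests, and each test has $O(\kappa\Lambda)$ rounds. A round solves at most three programs. \qed
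\end{proof}

For the resolvent of an $L$-Lipschitz operator, the residual is a backward error. Indeed, $y=y^\Phi_\infty(x)$ belongs exactly to $T^f_r(u')$, where
$$u'=u+r[F(y)-F(x)]-\frac r\lambda(y-x),\qquad\|u'-u\|\le3rL\,R(x).$$

On a bounded set, strong convexity can be dispensed with.

\begin{corollary}\label{mixed}
Let $C$ have diameter at most $D$, let $f$ satisfy $(B_1)$--$(B_4)$ and $(B_6)$, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Put $V=\varphi(x^*)-\min_C\varphi$ for some $x^*\in\Sol(C,f)$. For $0<\sigma\le LD$, a point $y\in C$ with
$$f(y,w)+\varphi(w)-\varphi(y)\ge-\sigma\|w-y\|,\quad\forall w\in C,$$
can be found with $O\big((LD/\sigma)^3\log^2(2LD/\sigma+V/(\sigma D))\big)$ programs.
\end{corollary}
\begin{proof}
The set $\Sol(C,f)$ is nonempty by Lemma~\ref{KKM}. Fix $c\in C$, put $\mu=\sigma/(2D)$, and let $\psi$ equal $\varphi+\frac\mu2\|\cdot-c\|^2$ up to the normalizing constant. Then $\bar\ell\le V+\mu D^2/2$. Apply Theorem~\ref{fast} with $\varepsilon=\sigma/(6L)$ and put $y=y^\Phi_\infty(x)$. By \eqref{opt} and $(B_6)$,
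$$\Phi(y,w)\ge-3L\varepsilon\|w-y\|=-\frac\sigma2\|w-y\|.$$
It remains to note that the added quadratic is $\frac\sigma2$-Lipschitz on $C$. \qed
\end{proof}

With $\varphi$ a positive multiple of $\dist(A\,\cdot\,,Q)^2$, Corollary~\ref{mixed} treats the penalized form of the split problem $x\in\Sol(C,f)$, $Ax\in Q$, whether or not that problem is consistent.

\section{Polynomial complexity theorem}

In finite dimensions the dependence on all the constants becomes logarithmic, and neither $(B_5)$ nor $(B_6)$ is needed. We work with exact real arithmetic. The set $C$ is given by a separation oracle, and the functions $f(x,\cdot)$ and $\varphi$ by oracles that return a value and a subgradient.

\begin{theorem}\label{poly}
Let $C\subset\mathbb R^n$ have diameter at most $D$ and contain a given ball of centre $c$ and radius $a$. Let $f$ satisfy $(B_1)$--$(B_4)$, let $\varphi:C\to\mathbb R$ be convex, and let $\varphi$ and all the functions $f(x,\cdot)$, $f(\cdot,y)$ be $M$-Lipschitz on $C$. For $0<\varepsilon\le MD$, put $\Lambda=\log(2MD^2/(a\varepsilon))$. There is a deterministic algorithm that finds $x\in C$ with
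\begin{equation}\label{gap}
f(x,y)+\varphi(y)-\varphi(x)\ge-\varepsilon,\quad\forall y\in C,
\end{equation}
using $O(n^4\Lambda^3)$ oracle calls and a number of arithmetic operations polynomial in $n$ and $\Lambda$.
\end{theorem}

We use two standard properties of the ellipsoid method \cite{GLS}. A cut through the centre reduces the volume of the ellipsoid by the factor $\exp(-1/(2n+2))$ or better. Consequently, a $K$-Lipschitz convex function can be minimized over $C$ to accuracy $\eta$ with $O(n^2\log(2+KD^2/(a\eta)))$ oracle calls.

\begin{proof}
Put $\mu=\varepsilon/D^2$, and let $\psi$ equal $\varphi+\frac\mu2\|\cdot-c\|^2$ up to the normalizing constant. The algorithm uses only differences of values of $\psi$, so it does not need this constant. The function $\psi$ is $K$-Lipschitz with $K=2M$. By Lemma~\ref{KKM}, $\Sol(C,f)\neq\emptyset$, so Section 3 applies. Set
$$\eta=\frac{\mu\varepsilon^2}{(48K)^2},\qquad\xi=\frac\eta{2K},\qquad\tau=\frac{\mu\xi^2}4,$$
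and
$$G(x)=\min_{y\in C}\big\{\max\{f(x,y),0\}+\psi(y)-\psi(x)\big\}.$$
The function $G$ is $2K$-Lipschitz, and its definition is a convex program. So a number $\tilde G(x)\in[G(x),G(x)+\eta]$ can be computed with $O(n^2\Lambda)$ calls. We say that $x\in C$ \emph{certifies} the level $\ell$ if
$$\tilde G(x)\ge-\eta\quad\text{and}\quad|\psi(x)-\ell|\le\eta.$$
If $\ell$ is low, then $G(p(\ell))\ge0$ by \eqref{growth}, so every $x\in C$ with $\|x-p(\ell)\|\le\xi$ certifies $\ell$.

\emph{Step 1: testing a level.} Given $\ell$, run the ellipsoid method from the ball of centre $c$ and radius $D$. At a centre $x$, keep the half-space $\{w:\langle d,w-x\rangle\le0\}$, where
$$d\ \text{ is }\begin{cases}
\text{a vector separating }x\text{ from }C,&\text{if }x\notin C,\\
\text{a subgradient of }\psi\text{ at }x,&\text{if }x\in C,\ \psi(x)>\ell+\tau,\\
\text{a subgradient of }f(x,\cdot)\text{ at }x,&\text{if }x\in C,\ \psi(x)\le\ell+\tau.
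\end{cases}$$
Halt if $d=0$, or after $N=1+\lceil2n(n+1)\log(KD^2/(a\tau))\rceil=O(n^2\Lambda)$ cuts. The test succeeds if one of the centres certifies $\ell$. It costs $O(n^4\Lambda^2)$ calls.

We claim that the test succeeds whenever $\ell$ is low. Suppose not, and put $p=p(\ell)$. Then every centre $x\in C$ satisfies $\|x-p\|>\xi$. We show that $d$ is never zero and that every cut keeps the set
$$W=\{w\in C:\|w-p\|\le\tau/K\}.$$
This is clear for cuts of the first kind. For the second kind it follows from $\psi(w)\le\ell+\tau<\psi(x)$ for $w\in W$. For the third kind, \eqref{growth} gives
$$\max\{f(p,x),0\}\ge-\tau+\frac\mu2\xi^2=\tau.$$
So $f(p,x)\ge\tau$, and $f(w,x)\ge0$ for all $w\in W$. By pseudomonotonicity, $\langle d,w-x\rangle\le f(x,w)\le0$. If $d$ were zero, then $f(x,p)\ge0$ and hence $f(p,x)\le0$, which is false.

Thus the last ellipsoid contains $W$, and by the choice of $N$ its volume is less than that of a ball of radius $a\tau/(KD)$. But $W$ contains such a ball, namely the image of the given ball under the homothety with centre $p$ and ratio $\tau/(KD)\le1$. This contradiction proves the claim. In particular, a level that fails the test is high.

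\emph{Step 2: bisection.} Compute $x\in C$ with $\psi(x)\le\eta$, and put $\alpha=\psi(x)$ and $\beta=\alpha+KD$. Then $x$ certifies $\alpha$, and $\beta\ge\bar\ell$ is high. While $\beta-\alpha>4\eta$, test the midpoint. If the test succeeds, the midpoint and its certificate replace $\alpha$ and $x$. Otherwise the midpoint replaces $\beta$. After $O(\Lambda)$ tests, $x$ certifies $\alpha$, the level $\beta$ is high, and $2\eta<\beta-\alpha\le4\eta$. The algorithm returns $x$.

\emph{Step 3: the output is correct.} Put $p=p(\beta)$. Since $\psi(x)\le\alpha+\eta<\beta$, we have $f(x,p)\le0$ by \eqref{minty}, and so $f(x,\frac{x+p}2)\le0$. Also $\psi(p)-\psi(x)\le5\eta$. Therefore
$$-2\eta\le G(x)\le\psi\Big(\frac{x+p}2\Big)-\psi(x)\le\frac{5\eta}2-\frac\mu8\|x-p\|^2,$$
which gives $\|x-p\|\le6\sqrt{\eta/\mu}=\varepsilon/(8K)$.

Let $y\in C$. Since $\beta$ is high, $f(p,y)+\max\{\psi(y)-\psi(p),0\}\ge0$. Replacing $p$ by $x$ changes the left-hand side by at most $\varepsilon/4$. Together with $G(x)\ge-2\eta\ge-\varepsilon/4$, this yields
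\begin{align*}
f(x,y)+\max\{\psi(y)-\psi(x),0\}&\ge-\varepsilon/4,\\
\max\{f(x,y),0\}+\psi(y)-\psi(x)&\ge-\varepsilon/4 .
\end{align*}
If $\psi(y)\ge\psi(x)$ or $f(x,y)\ge0$, one of the left-hand sides equals $\Phi(x,y)$. Otherwise their sum does. Hence $\Phi(x,y)\ge-\varepsilon/2$. Removing the added quadratic costs at most $\mu D^2/2=\varepsilon/2$, which proves \eqref{gap}. \qed
\end{proof}

The convergence theory of \eqref{EG} uses pseudomonotonicity only \emph{with respect to the solution set}, that is, $f(y,x^*)\le0$ for all $y\in C$ and $x^*\in\Sol(C,f)$. For the regularized problem, the two notions are separated by an exponential gap. We deduce this from the theorem of Hirsch, Papadimitriou and Vavasis \cite{HPV}: there are constants $c_0,L_0>0$ such that, for $n\ge3$ and small $\delta>0$, a deterministic algorithm that finds $x$ with $\|x-b(x)\|_\infty\le\delta$ for every self-mapping $b$ of a unit cube in $\mathbb R^n$ that is $L_0$-Lipschitz in the maximum norm needs at least $(c_0/\delta)^{n-2}$ evaluations of $b$ in the worst case.

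\begin{proposition}
In Theorem~\ref{poly}, replace $(B_2)$ by pseudomonotonicity with respect to a nonempty solution set. Then, for $n\geq3$ and small $\varepsilon$, every deterministic algorithm needs at least $(c_0/\sqrt{2\varepsilon})^{n-2}$ oracle calls in the worst case to achieve \eqref{gap}. This holds already for $\varphi=\frac12\|\cdot\|^2$, with $M$, $D$ and $1/a$ bounded by polynomials in $n$.
\end{proposition}
\begin{proof}
Let $C=[1,2]^n$, let $b:C\to C$ be as above, and put $f(x,y)=-\langle b(x),y-x\rangle$. Each oracle call is answered with at most one evaluation of $b$. All coordinates of $b$ are positive, so $\Sol(C,f)$ consists of the single point $x^*=(2,\dots,2)$, and $f(y,x^*)\le0$ for all $y\in C$. Taking $y=b(x)$ in \eqref{gap} gives $\frac12\|x-b(x)\|^2\le\varepsilon$. The cited bound with $\delta=\sqrt{2\varepsilon}$ completes the proof. \qed
\end{proof}

\noindent{\bf Conclusion}.
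Adding a strongly convex function to a pseudomonotone equilibrium problem destroys its monotonicity, but leaves only one scalar unknown that monotonicity cannot determine, the level $\psi(x)$. As a result, the resolvent of a solvable pseudomonotone problem exists for every parameter. Under Lipschitz assumptions it can be evaluated at a cost polylogarithmic in the accuracy and polynomial in either the condition number or the dimension. Our quantitative bounds concern the residual or the gap, not the distance to a solution, and we do not claim that the exponents of $\kappa$ and $n$ are optimal. We also leave open whether the sum of a pseudomonotone bifunction and a general monotone one is tractable, since the second term then has no sublevel sets to search over.

\end{document}
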